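# About the Complexity of Minimizing a Smooth or Nonsmooth Strongly Convex Function on a Proximally Smooth Set

Claude

*Autonomous unpublished manuscript*

We study minimization of a strongly convex function (with constant $\varkappa$) on a proximally smooth set (with constant $R$) in a real Hilbert space, when the subgradients on the initial level set are bounded by $m\le\varkappa R$. Balashov's estimate for the gradient projection algorithm needs a Lipschitz gradient and degenerates as $m\to\varkappa R$. We prove that $O(m^2/(\varkappa\varepsilon))$ subgradients give a global $\varepsilon$-minimizer without any smoothness. The constant is absolute, and the critical case $m=\varkappa R$ is included. We then find, up to absolute constant factors, the number of first-order queries that deterministic algorithms need in infinite dimension, for every accuracy, every $R\ge m/\varkappa$ and every global Lipschitz constant $L\in[2\varkappa,\infty]$ of the gradient.

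*Keywords:* Hilbert space, proximally smooth set, strongly convex function, subgradient projection algorithm, oracle complexity, lower bound

*Mathematics Subject Classification:* 90C26, 90C60, 49J52, 46C05

## 1. Introduction and notation

Our subject is the problem

$$f^*=\inf_{x\in A}f(x) \tag{1}$$

in a real Hilbert space $\mathcal H$, with a given initial point $x_1\in A$. The *error* of a point $x\in A$ is $f(x)-f^*$.

The function $f:\mathcal H\to\mathbb R$ is continuous and *strongly convex with constant* $\varkappa>0$, that is, $f-\frac\varkappa2\|\cdot\|^2$ is convex. Thus

$$f(w)\ge f(y)+(g,w-y)+\frac\varkappa2\|w-y\|^2,\qquad g\in\partial f(y),\ w\in\mathcal H. \tag{2}$$

We write $d_A$ for the distance to $A$ and $P_A$ for the metric projection. The set $A$ is closed and *proximally smooth with constant* $R$, that is, $d_A$ is continuously differentiable where $0<d_A<R$.

**Proposition 1.1** ([5, Theorem 4.1], see also [1, Proposition 1.2]). *If $0<d_A(y)<R$, then $P_Ay$ is a single point $a$, and $A$ misses the open ball of radius $R$ with center $a+R(y-a)/\|y-a\|$.*

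Expanding the squares, we get for $d=d_A(y)<R$

$$\|u-y\|^2\ge d^2+\Big(1-\frac dR\Big)\|u-P_Ay\|^2,\qquad u\in A. \tag{3}$$

**Proposition 1.2** ([4, Theorem 4.4]; the proof is valid in Hilbert space). *Let $\varphi$ be convex with an $L$-Lipschitz gradient, let $\psi$ be convex and continuous, and let $x^*$ minimize $F=\varphi+\psi$. From a point $x$, the accelerated proximal gradient method uses $n\ge1$ gradients of $\varphi$ and $n$ proximal steps for $\psi$ to find $b$ with $F(b)-F(x^*)\le 2L\|x-x^*\|^2/(n+1)^2$.*

Put $\alpha=f(x_1)$ and $U=\{x\in\mathcal H\mid f(x)\le\alpha\}$. The class $\mathcal P(\varkappa,L,m,R)$ consists of the problems (1) such that

- all subgradients of $f$ at points of $U$ have norm at most $m$;
- if $L<\infty$, then $f$ has an $L$-Lipschitz gradient on $\mathcal H$.

A *query* at $y\in\mathcal H$ returns $f(y)$ and an arbitrary $g\in\partial f(y)$. An *algorithm* is deterministic, knows $A$, $x_1$ and the four parameters, and outputs a point of $A$. Let $N(\varepsilon)$ be the least number of queries that guarantees error at most $\varepsilon$ on the whole class. We always assume $m\le\varkappa R$, and we put

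$$K=\sqrt{\frac{L}{\varkappa-m/R}}\in[1,\infty],\qquad M=\min\Big\{\frac{m^2}{\varkappa\varepsilon},\ \frac m\varkappa\sqrt{\frac L\varepsilon}\Big\}.$$

Balashov [1] proved that the gradient projection algorithm converges geometrically if $m<\varkappa R$ and $f'$ is $L$-Lipschitz on $U$. For $L\ge2\varkappa$ his ratio gives of order $K^4$ steps per halving of the distance to the solution. The local theorem of Barber and Ha [3, Theorem 3] gives $K^2$. Both estimates are void if $L=\infty$ or $m=\varkappa R$. Smooth problems with an error bound are treated in [2]. For nonsmooth functions on proximally smooth sets, Davis, Drusvyatskiy and Shi [6] estimate the time to reach approximate stationarity. For convex $A$, the order $m^2/(\varkappa\varepsilon)$ is classical [8, 9].

The curvature of $A$ reduces the constant of strong convexity to $\varkappa-m/R$. For nonsmooth $f$ this suggests $m^2/((\varkappa-m/R)\varepsilon)$ queries, and of order $\varepsilon^{-2}$ in the critical case. We show that this loss does not occur (Theorems 2.3 and 3.4). The reason is that a subgradient which uses up the strong convexity is almost normal to $A$, so a long step along it is safe.

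In Theorem 4.3 we prove, for infinite-dimensional $\mathcal H$, $L\ge2\varkappa$ and $\varepsilon<m^2/(2\varkappa)$, that

$$N(\varepsilon)\asymp K\ln\Big(1+\frac MK\Big). \tag{4}$$

Here $\asymp$ hides absolute constants only, and the right side means $M$ when $K=\infty$.

Several tools are borrowed. Comparing the iterates with a point between an earlier iterate and the solution is related to the analysis in [12]. Section 3 uses the serious and null steps of bundle methods [7], averaged query points as in [11], and the minimax concave penalty [13] applied to $d_A$. The lower bound combines the resisting oracle of [9] with a modification of the quadratic chain in [10, §2.1.4].

Replacing $f$ by $\varkappa m^{-2}f(mx/\varkappa)$ and $A$ by $(\varkappa/m)A$ changes $L,R,\varepsilon$ into $L/\varkappa$, $\varkappa R/m$, $\varkappa\varepsilon/m^2$, and preserves $K$ and $M$. **In all lemmas and proofs we therefore take $\varkappa=m=1\le R$.**

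## 2. Subgradient projection algorithm

Let $z\in A$, $c\in\mathcal H$ and $0<\delta<1$. Put

$$y_t=z+t(c-z),\qquad \eta(t)=t-d_A(y_t).$$

Choose $t\in(0,\frac12]$ with $\eta(t)=\delta$, and take $t=\frac12$ if there is no such number. Since $\eta$ is continuous and $\eta(0)=0$,

$$\text{either }\ \eta(t)=\delta,\qquad\text{or }\ t=\tfrac12\ \text{ and }\ \eta(t)<\delta. \tag{5}$$

Define $\Pi_\delta(z,c)=P_Ay_t$ if $d_A(y_t)<1$, and $\Pi_\delta(z,c)=z$ otherwise.

Fix points $x,u\in A$ with $0<\|x-u\|\le2$. Put $\bar u=\frac34x+\frac14u$ and

$$V(w)=\tfrac34\|w-x\|^2+\tfrac14\|w-u\|^2=\|w-\bar u\|^2+\tfrac3{16}\|x-u\|^2 .$$

We call the pair $(z,c)$ *admissible* if

$$\|c-z\|\ge1,\qquad V(c)\le\frac{1+\|c-z\|^2}2-2\delta .$$

**Lemma 2.1.** *Let $z_1=x$ and $z_{k+1}=\Pi_\delta(z_k,c_k)$ for $1\le k\le n$. If all pairs $(z_k,c_k)$ are admissible, then $n<0.3/\delta$.*

*Proof.* Take an admissible pair $(z,c)$ with $V(z)\le1$, and let $\rho=\|c-z\|$. As $t\le\frac12$ and $\rho\ge1$,

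$$\begin{aligned}V(y_t)&=(1-t)V(z)+tV(c)-t(1-t)\rho^2\\&\le(1-t)V(z)+\tfrac t2-t\big(\tfrac12-t\big)\rho^2-2t\delta\\&\le(1-t)V(z)+t^2-2t\delta .\end{aligned}$$

Hence $d=d_A(y_t)$ satisfies $d^2\le V(y_t)<1$, and $z^+=\Pi_\delta(z,c)$ equals $P_Ay_t$. Averaging (3) over the points $x$ and $u$ gives

$$(1-d)V(z^+)+d^2\le V(y_t).$$

With $\eta=t-d$ we have $t^2-d^2\le2t\eta$. Therefore

$$\begin{aligned}(1-d)\big(V(z^+)-V(z)\big)&\le-\eta V(z)+2t(\eta-\delta)\\&=-\delta V(z)+(\eta-\delta)\big(2t-V(z)\big).\end{aligned}\tag{6}$$

The last product is nonpositive by (5). Since $0<1-d\le1$, we get $V(z^+)\le(1-\delta)V(z)$.

Now $V(x)=\frac14\|x-u\|^2\in(0,1]$, so induction gives $V(z_{n+1})\le(1-\delta)^nV(x)$. But $V\ge\frac34V(x)$ on all of $\mathcal H$. Thus $n\delta\le\ln\frac43<0.3$. $\square$

**Lemma 2.2.** *If $z\in A$, $\|v\|\le1$ and $V(z-v)\le\|v\|^2-2\delta$, then $v\ne0$ and the pair $(z,z-v/\|v\|)$ is admissible.*

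*Proof.* The hypothesis says that $V(z)+2(v,\bar u-z)\le-2\delta$. So $(v,\bar u-z)<0$, and the inequality persists when $v$ is replaced by $v/\|v\|$. This gives $V(z-v/\|v\|)\le1-2\delta$. $\square$

Our first theorem assumes the bound $m$ on $A$ instead of on $U$. In this case the projection algorithm needs only a new step rule and restarts.

**Theorem 2.3.** *Let all subgradients of $f$ at points of $A$ have norm at most $m$, and let $r=m/\varkappa\le R$. For $j=0,1,\dots$ put $\delta_j=\frac1{16}(\frac78)^j$. At stage $j$, start from the best point found so far and make $\lceil0.3/\delta_j\rceil$ queries along the process*

$$z_{k+1}=P_A\Big(z_k-t_k\frac{g_k}{\|g_k\|}\Big),\qquad g_k\in\partial f(z_k),$$

*stopping if $g_k=0$. Here $t_k\in(0,r/2]$ is a root of*

$$t-d_A\Big(z_k-t\frac{g_k}{\|g_k\|}\Big)=r\delta_j,$$

*and $t_k=r/2$ if there is no such root. Then, for every $\varepsilon>0$, the best point has error at most $\varepsilon$ after at most $24\,m^2/(\varkappa\varepsilon)$ queries.*

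*Proof.* By (2), the diameter of $A$ is at most $2$ and the error of $x_1$ is at most $\frac12$. If $g_k=0$, then $z_k$ is a solution.

Consider a stage with parameter $\delta$, starting point $x$ and $n=\lceil0.3/\delta\rceil$ queries. We claim that

$$\min_{k\le n}f(z_k)-f^*\le\tfrac34\big(f(x)-f^*\big)+\delta. \tag{7}$$

Otherwise there is $u\in A$ such that $\bar f=\frac34f(x)+\frac14f(u)$ satisfies $f(z_k)\ge\bar f+\delta$ for all $k\le n$. In particular $u\ne x$. Averaging (2) over $w=x$ and $w=u$ gives

$$\bar f\ge f(z_k)-\tfrac12\|g_k\|^2+\tfrac12V(z_k-g_k).$$

By Lemma 2.2 all $n$ pairs $(z_k,z_k-g_k/\|g_k\|)$ are admissible. This contradicts Lemma 2.1 and proves (7).

By (7) and induction, the error before stage $j$ is at most $G_j=8\delta_j\le\frac12$. That stage costs at most $2.4/G_j+1\le3/G_j$ queries. Finally, $\sum_{G_j>\varepsilon}3/G_j\le24/\varepsilon$. $\square$

**Remark 2.4.** The root need not be exact. By the first line of (6), a step with $\delta/2\le\eta(t)\le\delta$ suffices if the stages are twice as long. Bisection finds such a step from $O(\ln(1/\delta))$ values of $d_A$, without further queries.

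**Remark 2.5.** The usual steps fail in the critical case. Let $A$ be the arc $|\phi|\le\pi/3$ of the unit circle, and let $f(x)=\frac12\|x-(\beta,0)\|^2$ with $0<\beta\le1$. Theorem 2.3 applies with $\varkappa=m=R=1$.

Start at $\phi=\pi/3$. A step $x\mapsto P_A(x-tf'(x))$ with $0\le t\le\frac12$ decreases $\phi$ by at most $2t\beta$. If the steps sum to $\Sigma\ge1$, then for $\beta=\pi/(12\Sigma)$ the error stays at least $\beta(1-\cos\frac\pi6)$. So $N$ steps $t_k=1/(k+1)$ guarantee nothing better than order $1/\ln N$.

## 3. Subgradients bounded on the level set only

We return to the class $\mathcal P(\varkappa,\infty,m,R)$, which contains all problems of [1]. The points $z_k$ may now leave $U$, where subgradients can be arbitrarily long.

**Lemma 3.1.**

(a) *For $w,w'\in U$ and $s=\|w'-w\|$ we have $f(w')\le f(w)+s-s^2/2$. In particular $s\le2$.*

(b) *For $y\in U$ and $g\in\partial f(y)$ we have $f(y)-\frac12\|g\|^2\ge\alpha-\frac12$. In particular $f\ge\alpha-\frac12$ on $\mathcal H$.*

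(c) *For $y\notin U$, $g\in\partial f(y)$ and $w\in U$ we have $(g/\|g\|,\,w-y)\le f(w)-\alpha$.*

*Proof.* Part (a) is (2) at the point $w'$. Adding the symmetric inequality gives $s\le2$.

For $w\in U$ and a unit vector $e$, let $s\ge0$ be the largest number with $w+se\in U$. Then $f(w+se)=\alpha$, and (a) gives

$$\alpha-f(w)\le s-s^2/2. \tag{8}$$

For (b), take $w=y$ and $e$ with $(g,e)=\|g\|$. If $s=0$, then $f(y)=\alpha$ and the claim is $\|g\|\le1$. If $s>0$, then (2) gives $\alpha-f(y)\ge\|g\|s+s^2/2$. With (8) this yields $\|g\|\le1-s$, and so

$$2(\alpha-f(y))\le1-(1-s)^2\le1-\|g\|^2.$$

For (c), note that $g\neq0$ and take $e=g/\|g\|$. Then $(g,w+se-y)\le\alpha-f(y)<0$. By (8), $(e,w-y)\le-s\le f(w)-\alpha$. $\square$

Write $a_+=\max\{a,0\}$, and define

$$p(w)=\frac{R^2-(R-d_A(w))_+^2}{2R},\qquad F=f+p .$$

Then $p\ge0$ and $F=f$ on $A$.

**Lemma 3.2.**

(a) *The function $p+\frac1{2R}\|\cdot\|^2$ is convex.*

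(b) *If $F(b)<\alpha$, then $d_A(b)<R$ and $f(P_Ab)\le F(b)$.*

(c) *There is $x^*\in A\cap U$ with $f(x^*)=f^*=\min_{\mathcal H}F$.*

*Proof.* (a) We check that

$$2Rp(w)=\max\Big\{0,\ \sup_{d_A(o)\ge R}\big(R^2-\|w-o\|^2\big)\Big\}.$$

The inequality $\ge$ follows from $\|w-o\|\ge(R-d_A(w))_+$. Equality is clear for $w\in A$. If $d_A(w)\ge R$, take $o=w$. In the remaining case take for $o$ the center of the ball in Proposition 1.1. After $\|w\|^2$ is added, the right side is a supremum of convex functions.

(b) If $d=d_A(b)\ge R$, then $F(b)\ge\alpha-\frac12+\frac R2\ge\alpha$. So $d<R$. Let $w$ be the point of $[b,P_Ab]\cap U$ farthest from $b$, and let $s=\|w-b\|\le d$. By Lemma 3.1(a),

$$f(w)\le f(b)+s-\frac{s^2}{2R}\le f(b)+d-\frac{d^2}{2R}=F(b)<\alpha .$$

Thus $w$ is interior to $U$, which forces $w=P_Ab$.

(c) By (a), $F$ is convex. It is also continuous and coercive, so it has a minimizer $b$. Take $x^*=P_Ab$ if $F(b)<\alpha$, and $x^*=x_1$ otherwise. $\square$

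**Procedure.** The input is $x\in A\cap U$ and $0<\delta\le\frac1{26}$. Put $b=z=x$ and $\tau=\delta/2$. Repeat the following $\lfloor3/\delta\rfloor$ times.

1. Query $y=b+\tau(z-b)$, obtaining $f(y)$ and $g$.
2. *Serious step.* If $F(y)\le F(b)-\tau\delta$, replace $b$ by $y$.
3. *Null step.* Otherwise replace $z$ by $\Pi_\delta(z,c)$, with $c$ chosen as follows.
   - If $y\notin U$, put $c=b-g/\|g\|$.
   - If $y\in U$, put $v=z-(y-g)$. Take $c=z-v$ if $\|v\|\ge1$, and $c=z-v/\|v\|$ if $0<\|v\|<1$. If $v=0$, keep $z$.

Return $P_Ab$ if $F(b)<f(x)$, and return $x$ otherwise.

The first query is at $x$, so $F(b)$ is always known. By Lemma 3.2(b), the output $x'$ lies in $A$ and $f(x')\le F(b)\le f(x)$.

**Lemma 3.3.** *If $f(x)-f^*\ge12\delta$, then $f(x')\le f(x)-\delta$.*

*Proof.* Suppose not. Then $F(b)>f(x)-\delta$ throughout, so there are fewer than $2/\delta$ serious steps. We show that every null step uses an admissible pair, with $u=x^*$ in the definition of $V$. Lemma 2.1 then bounds the total number of steps by a number less than $2.3/\delta\le\lfloor3/\delta\rfloor$, which is a contradiction.

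Note that $b\in U$ and $0<\|x-x^*\|\le2$. The number $\bar f=\frac34f(x)+\frac14f^*$ satisfies

$$\bar f\le\alpha-3\delta,\qquad \bar f\le F(b)-2\delta. \tag{9}$$

*Case $y\in U$.* Put $\gamma=f(y)-\frac12\|g\|^2$ and

$$Q(w)=\gamma+\tfrac12\|w-(y-g)\|^2.$$

By (2), $Q\le f$, with equality at $y$. The function $Q+p$ is convex and $p(z)=0$. Hence

$$F(b)-\tau\delta<F(y)=(Q+p)(y)\le(1-\tau)F(b)+\tau Q(z).$$

So $\gamma+\frac12\|v\|^2=Q(z)>F(b)-\delta\ge\bar f+\delta$.

Averaging $Q\le f$ over $x$ and $x^*$ gives $\gamma+\frac12V(z-v)\le\bar f$. Also $\gamma\ge\alpha-\frac12$ by Lemma 3.1(b). With (9) we obtain

$$V(z-v)\le\min\{1,\|v\|^2\}-2\delta .$$

If $\|v\|\ge1$, this implies admissibility directly. If $\|v\|<1$, apply Lemma 2.2.

*Case $y\notin U$.* Put $e=g/\|g\|$ and $\rho=\|c-z\|$. Lemma 3.1(c) with $w=b$ gives $(e,z-b)\ge0$. Thus

$$\rho^2\ge1+2(e,z-b)\ge1. \tag{10}$$

Let $a\in\{x,x^*\}$ and $w=b+\delta(a-b)\in U$. Strong convexity gives

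$$f(w)-\alpha\le\delta\big(f(a)-\alpha\big)-\frac{\delta(1-\delta)}2\|a-b\|^2 .$$

Since $w-y=\delta(a-b)-\frac\delta2(z-b)$, Lemma 3.1(c) yields

$$2(e,a-b)+(1-\delta)\|a-b\|^2\le(e,z-b)+2\big(f(a)-\alpha\big).$$

Using (10) and $\|a-b\|\le2$, we get

$$\|a-c\|^2=1+2(e,a-b)+\|a-b\|^2\le\frac{1+\rho^2}2+2\big(f(a)-\alpha\big)+4\delta .$$

Averaging over $a$ and using (9) gives $V(c)\le\frac12(1+\rho^2)-2\delta$. $\square$

**Theorem 3.4.** *Let $m\le\varkappa R$. On the class $\mathcal P(\varkappa,\infty,m,R)$, for every $\varepsilon>0$,*

$$N(\varepsilon)\le507\,\frac{m^2}{\varkappa\varepsilon}.$$

*Proof.* Let $x\in A\cap U$ have error at most $G\le\frac12$. Run the procedure with $\delta=G/13$. It makes at most $39/G$ queries. The output has error at most $\frac{12}{13}G$: either $x$ already does, or Lemma 3.3 applies.

By Lemma 3.1(b), the error of $x_1$ is at most $\frac12$. Start there and repeat with $G_j=\frac12(\frac{12}{13})^j$ while $G_j>\varepsilon$. The total cost is at most $39\cdot13/\varepsilon$. $\square$

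## 4. Lower bound and exact order of complexity

In the normalized variables, $K=\sqrt{L/(1-1/R)}$ and $M=\min\{1/\varepsilon,\sqrt{L/\varepsilon}\}$.

**Lemma 4.1.** *Let $L<\infty$, and let $x\in A\cap U$ have error at most $G\le\frac12$. Then $6\min\{\sqrt{L/G},K\}$ queries suffice to find a point of $A\cap U$ with error at most $G/2$.*

*Proof.* Write $F=\varphi+\psi$ with $\varphi=f-\frac1{2R}\|\cdot\|^2$ and $\psi=p+\frac1{2R}\|\cdot\|^2$. Both functions are convex, and $\varphi'$ is $L$-Lipschitz. Proximal steps for $\psi$ involve only $A$ and cost no queries.

The function $F-\frac12(1-1/R)\|\cdot\|^2$ is convex. With Lemma 3.1(a) this gives

$$2L\|x-x^*\|^2\le\min\{8L,\,4GK^2\}.$$

By Proposition 1.2, $\lfloor\min\{4\sqrt{L/G},3K\}\rfloor$ queries produce $b$ with $F(b)\le f^*+G/2$. Two more queries give $F(b)$ and $\alpha$. Return $P_Ab$ if $F(b)<\alpha$, and $x_1$ otherwise. $\square$

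**Lemma 4.2.** *Let $\dim\mathcal H=\infty$ and $2\le L\le\infty$. Let $A$ be the sphere $\{\|w\|=R\}$, and let $x_1\in A$. Take real numbers $\mu,S$ with*

$$0<\mu\le1,\qquad \mu\ge1-\frac1R,\qquad 1\le S\le\sqrt{L/\mu}.$$

*For every algorithm making at most $N$ queries, there is a differentiable $f$ such that the problem belongs to $\mathcal P(1,L,1,R)$ and the output has error at least*

$$\frac1{704}\min\Big\{\mu,\frac1S\Big\}\exp\Big(-\frac{40N}S\Big).$$

*Proof.* Write points of $\mathcal H$ as $v+se_0$, where $e_0=x_1/R$ and $v\perp e_0$. Put

$$\nu=1-\frac{1-\mu}R\in[\mu,2\mu],\qquad T=\frac S{20},\qquad q=\frac T{T+1},\qquad \ell=\nu T(T+1),$$

$$\beta=\frac1{4(\nu T+3)},\qquad \sigma=\sqrt{\beta/T}.$$

Then $4\ell\le8\mu\cdot21S^2/400\le L/2$.

*The function.* Let $e_1,e_2,\dots$ be an orthonormal sequence orthogonal to $e_0$, to be chosen later. Put $v_i=(v,e_i)$ for $i\ge1$, and $v_0=\sigma$. Define

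$$D(v)=(v_{i-1}-v_i)_{i\ge1}\in\ell_2,\qquad \lambda_i^*=\nu T\sigma q^{i-1},$$

$$\Lambda=\{\lambda\in\ell_2\mid\lambda_1\ge\lambda_2\ge\cdots,\ \ 0\le\lambda_i\le\lambda_i^*\},$$

$$h(v)=\max_{\lambda\in\Lambda}\Big[(\lambda,D(v))-\frac{\|\lambda\|^2}{2\ell}\Big].$$

The maximizer is $\lambda=P_\Lambda(\ell D(v))$. The function $h$ is convex, and its gradient

$$h'(v)=\sum_{i\ge1}(\lambda_{i+1}-\lambda_i)e_i$$

is $4\ell$-Lipschitz.

Let $v^*=\sum_{i\ge1}\sigma q^ie_i$. Direct computation gives $\ell D(v^*)=\lambda^*$ and $h'(v^*)=-\nu v^*$. Since $T\ge\frac1{20}$,

$$\frac\beta{22}\le\|v^*\|^2=\frac{\sigma^2T^2}{2T+1}\le\frac\beta2 .$$

Put $s^*=\sqrt{R^2-\|v^*\|^2}$ and

$$f(v+se_0)=h(v)+\tfrac12\|v\|^2+\tfrac12(s-\nu s^*)^2 .$$

This function is strongly convex with constant $1$. Its gradient is Lipschitz with constant $1+4\ell\le L$.

*The gradient bound.* Monotonicity of $\lambda$ gives

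$$\|h'(v)\|\le\sum_i(\lambda_i-\lambda_{i+1})=\lambda_1\le\nu T\sigma.$$

Next, $h(0)\le\lambda_1^*\sigma=\nu\beta$ and $\|\lambda^*\|^2/\ell=(\lambda^*,D(v^*))\le\lambda_1^*\sigma$. Since $(\lambda,D(v))=\lambda_1\sigma+(h'(v),v)$, we have

$$(h'(v),v)-h(v)=\frac{\|\lambda\|^2}{2\ell}-\lambda_1\sigma\le\frac{\nu\beta}2 .$$

Further, $\alpha=h(0)+\omega^2/2$, where

$$\omega=R-\nu s^*=1-\mu+\nu(R-s^*).$$

As $0\le R-s^*\le\|v^*\|^2$, we have $0\le\omega\le1-\mu/2$. Therefore at every point of $U$

$$\begin{aligned}\|f'\|^2&=\|h'\|^2+2\big[(h',v)-h\big]+2f\\&\le\nu\beta(\nu T+3)+\omega^2\le\frac\nu4+1-\frac\mu2\le1 .\end{aligned}$$

So the problem belongs to the class.

*The solution.* On the sphere, $f$ differs by a constant from

$$h(v)+\frac\nu2\|v\|^2+\frac\nu2(s-s^*)^2.$$

This function is strongly convex with constant $\nu$, and its gradient vanishes at $v^*+s^*e_0\in A$. Hence

$$f(v+se_0)-f^*\ge\frac\nu2\|v-v^*\|^2\qquad\text{on }A. \tag{11}$$

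*The adversary.* Suppose that $v_i=0$ for all $i\ge k$, where $k\ge1$. Then $D(v)_i=0$ for $i>k$. Setting $\lambda_i=0$ for $i>k$ keeps $\lambda$ in $\Lambda$ and does not decrease the expression defining $h$. So the maximizer vanishes after index $k$, and the values of $f$ and $f'$ are determined by $e_0,\dots,e_k$.

After the $k$-th query is posed, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all queries so far, and then answer. When the output is announced, choose the remaining $e_i$ orthogonal to all queries and to the output. All answers are then those of a single function $f$, and the output has $v_i=0$ for $i>N$. By (11) its error is at least

$$\frac\nu2q^{2N}\|v^*\|^2\ge\frac{\exp(-2N/T)}{176\,(T+3/\nu)}.$$

It remains to note that $T+3/\nu\le4\max\{S,1/\mu\}$. $\square$

**Theorem 4.3.** *Let $\dim\mathcal H=\infty$, $0<m\le\varkappa R$, $2\varkappa\le L\le\infty$ and $0<\varepsilon<m^2/(2\varkappa)$. There are absolute constants $c_1,c_2>0$ such that, on the class $\mathcal P(\varkappa,L,m,R)$,*

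$$c_1K\ln\Big(1+\frac MK\Big)\le N(\varepsilon)\le c_2K\ln\Big(1+\frac MK\Big).$$

*For $K=\infty$ the expression $K\ln(1+M/K)$ means $M$. The upper bound holds in every dimension.*

*Proof. Upper bound.* The proof of Theorem 3.4 reduces an error bound $G$ to $G/2$ with at most $1014/G$ queries. Together with Lemma 4.1, this shows that a halving costs at most an absolute constant times $\min\{1/G,\sqrt{L/G},K\}$.

Perform the halvings for $G=\frac12,\frac14,\dots$ while $G>\varepsilon$. Summing from the last one, we bound the cost by an absolute constant times

$$\sum_{i\ge0}\min\{2^{-i/2}M,K\}.$$

This sum is at most $4M$ if $M\le K$, and at most $K(2\log_2(M/K)+5)$ otherwise. Both bounds are $O(K\ln(1+M/K))$.

*Lower bound.* Put $B=2000>704\exp(1)$. For all $\mu,S$ allowed in Lemma 4.2,

$$N(\varepsilon)\ge\frac S{40}\Big(1+\ln\frac{\min\{\mu,1/S\}}{B\varepsilon}\Big). \tag{12}$$

Since $K\ln(1+M/K)\le M$, a lower bound of order $M$ is always sufficient. There are three cases.

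If $\varepsilon>B^{-4}$, then $M\le B^4$, and it suffices to show $N(\varepsilon)\ge1$. Take $A=\mathcal H$, $x_1=0$ and $f=\frac12\|\cdot\pm e_0\|^2$ with a unit vector $e_0$. Any point has error at least $\frac12$ for one of the two signs.

If $\varepsilon\le B^{-4}$ and $M<B^2K$, take $\mu=\max\{1-1/R,B\varepsilon\}$ and $S=M/B^2$. We have $S\ge1$, because $M\ge\varepsilon^{-1/2}$. Also $S\le K$ and $S\le\sqrt{L/(B\varepsilon)}$, so $S\le\sqrt{L/\mu}$. Finally $\min\{\mu,1/S\}\ge B\varepsilon$. Thus (12) gives $N(\varepsilon)\ge M/(40B^2)$.

If $X=M/K\ge B^2$, then $K<\infty$. Take $\mu=1-1/R$ and $S=K$. Then $\mu/\varepsilon\ge X^2\ge X$ and $1/(S\varepsilon)\ge X$. Thus (12) gives

$$N(\varepsilon)\ge\frac K{40}\Big(1+\frac12\ln X\Big)\ge\frac K{80}\ln(1+X).\qquad\square$$

**Remark 4.4.** Theorem 4.3 contains the following special cases.

| Case | Order of $N(\varepsilon)$ |
|---|---|
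| $L=\infty$, any $R\ge m/\varkappa$ | $m^2/(\varkappa\varepsilon)$ |
| $m=\varkappa R$ and $\varepsilon\le m^2/L$ | $R\sqrt{L/\varepsilon}$ |
| $m<\varkappa R$, $L<\infty$, $\varepsilon\to0$ | $K\ln(1/\varepsilon)$ |

So, for globally Lipschitz gradients, the factor $K^4$ of [1] can be lowered to $K$ and no further. For smooth functions the rate does deteriorate as $m\to\varkappa R$, but the complexity never exceeds the order of the classical nonsmooth convex bound.

**Remark 4.5.** We count queries to $f$, not operations with $A$, and we have not optimized the constants. If $f'$ is Lipschitz only on $U$, as in [1], then Theorem 3.4 and the lower bound in (4) still apply. The matching upper bound for finite $L$ is proved here only when $f'$ is Lipschitz on $\mathcal H$.
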